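# An Exact Local Condition for Safely Shrinking Tight Sets in Domino-Parity Separation for the TSP

Claude

*Autonomous unpublished manuscript*

We determine how much violation of the domino-parity (DP) inequalities can be lost when a tight set of nodes is shrunk in a point of the subtour-elimination polytope. Cook, Espinoza, and Goycoolea (2007) proved that nothing is lost for a pair $u,v$ with $x_{uv}=1$ and $x_{ut}+x_{vt}=1$ for some node $t$. For a tight set of any size, we give a formula for the exact worst-case loss over all points having prescribed values on the edges that meet the set. It follows that any rule for shrinking tight sets that reads only these values, and is safe for the TSP polytope, also preserves the maximum DP violation. We derive a closed form for sets of two or three nodes, new safe rules, and a decomposition theorem. We also show that the 2007 rule has no approximate version in $x_{uv}$: with $x_{uv}$ arbitrarily close to one, shrinking can destroy all of the violation.

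*Key words*: traveling salesman problem; cutting planes; domino-parity inequalities; safe shrinking

## 1. Introduction

The symmetric *traveling salesman problem* (TSP) asks for a cheapest tour through the nodes of a complete graph $G=(V,E)$. Exact codes follow Dantzig et al. (1954): they solve a linear relaxation and search for valid inequalities that its solution $x$ violates. Before searching, they usually shrink sets of nodes to single nodes. If $x$ lies in the subtour-elimination polytope, the shrunken vector stays in that polytope exactly when the edges leaving the set have total value two. Such a set is called *tight*.

Padberg and Rinaldi (1990) call a set shrinkable if shrinking it does not turn a point outside the convex hull of tours into a point inside it. Their main sufficient condition concerns a tight set $S$ and a node $t$ joined to $S$ with total value one. It requires that shrinking $V\setminus(S\cup\{t\})$ give a convex combination of tours, which is automatic when $|S|\le3$. Kobeaga et al. (2021) extend these rules to other cycle problems.

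Such results do not say that a violated inequality of a given class survives. An important class is that of the *domino-parity* (DP) inequalities of Letchford (2000). It contains the combs, and it can be separated in polynomial time at points of the subtour-elimination polytope with planar support. Cook et al. (2007, Theorem 3) proved that shrinking $\{u,v\}$ in a point of this polytope preserves the maximum DP violation if

$$x_{uv}=1\quad\text{and}\quad x_{ut}+x_{vt}=1\ \text{ for some other node } t. \tag{1}$$

To our knowledge, this is the strongest safe-shrinking result known for the class.

We replace (1) by a necessary and sufficient local condition for tight sets of any size. Here *local* means depending only on the values of the edges that meet $S$. From these values we define a number $\ell(S)$. Shrinking $S$ lowers the maximum DP violation by at most $\ell(S)$, and this amount is attained by a point with the same local values that shrinks to a convex combination of tours (Theorem 3). Hence every local rule for tight sets that is safe in the sense of Padberg and Rinaldi preserves the maximum DP violation.

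The theorem also gives rules that need no node $t$ as in (1). For example, a tight set of two or three nodes can always be shrunk if it has only three neighbors. The general formula takes exponential time to evaluate directly, and we report no computational tests.

Section 2 sets up notation and two preliminary lemmas. The main theorem is stated and proved in Section 3, and explicit rules are derived in Section 4. Section 5 extends the theorem to $\{0,\frac12\}$-cuts. Section 6 shows what can go wrong for a pair that is only nearly tight.

## 2. DP Inequalities and Tight Sets

For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$ and let $\delta(U)$ be the set of edges leaving $U$. For disjoint $A,B$, let $E(A:B)$ be the set of edges between them, and write $x(A:B)$ for $x(E(A:B))$. We drop the braces around singletons. The *subtour-elimination polytope* SEP, on any set of at least three nodes, consists of the vectors $x\ge0$ with $x(\delta(v))=2$ for all $v$ and $x(\delta(U))\ge2$ for all $\varnothing\ne U\subsetneq V$. We use the standard identity

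$$x(\delta(U))+x(\delta(S))=x(\delta(U\cap S))+x(\delta(U\cup S))+2x(U\setminus S:S\setminus U). \tag{2}$$

A *domino* $T=\{A,B\}$ is a pair of disjoint nonempty sets with $C=V\setminus(A\cup B)\ne\varnothing$. We call $A,B,C$ its *parts*, and we say that $T$ lies *inside* $U$ if $A\cup B\subseteq U$. Its weight is

$$w(T)=x(\delta(A\cup B))+x(A:B)-3=\tfrac12\big(x(\delta(A))+x(\delta(B))+x(\delta(C))\big)-3 .$$

A *configuration* $(H,\mathcal T)$ consists of a handle $H\subseteq V$ and a list $\mathcal T$ of $p\ge0$ dominoes $\{A_j,B_j\}$. Put

$$F(H,\mathcal T)=\delta(H)\,\Delta\,E(A_1:B_1)\,\Delta\cdots\Delta\,E(A_p:B_p).$$

The *value* of the configuration is $x(F(H,\mathcal T))+\sum_{T\in\mathcal T}w(T)$, and its *parity* is that of $p$. Complementing $H$ changes neither. The DP inequalities state that every odd configuration has value at least one.

Suppose $x$ is the edge-multiplicity vector of a closed walk through all the nodes. Every cut then has even value, at least two. Therefore

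$$\text{the value of any configuration at such a walk is a nonnegative integer congruent to } p \pmod 2. \tag{3}$$

In particular, convex combinations of such walks satisfy all DP inequalities (Letchford 2000).

Let $x\ge0$ have all cuts of value at least two, so that all domino weights are nonnegative. The *maximum DP violation* is

$$\lambda(x)=\max\{0,\ 1-\text{(minimum value of an odd configuration)}\}\in[0,1].$$

The minimum exists because deleting two copies of a domino never increases the value.

We write $x/S$ for the vector obtained by shrinking $S$ to a node $s$, summing parallel edges and discarding loops. Every configuration for $x/S$ expands to one for $x$ with the same value and parity. Hence

$$\lambda(x/S)\le\lambda(x). \tag{4}$$

### 2.1. Completions

Let $x\in\mathrm{SEP}$. From now on, a set $S$ is *tight* if $x(\delta(S))=2$ and both $S$ and $V\setminus S$ have at least two nodes. For such a set put

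$$r_t=x(S:t),\qquad N=\{t\notin S: r_t>0\}.$$

The nodes of $N$ are the *neighbors* of $S$. We have $r(N)=2$. Also $r_t\le1$, since $x(\delta(S\cup t))=4-2r_t$.

A *completion* is a point $y\in\mathrm{SEP}$, on any node set containing $S\cup N$, that agrees with $x$ on $E(S)\cup E(S:N)$. The degree equations force $y$ to vanish on all other edges meeting $S$. Thus a local rule cannot distinguish $x$ from its other completions. We write $R$ for the complement of $S$ in the point under consideration.

**Lemma 1.** *Let $y\ge0$ satisfy the degree equations and $y(\delta(S))=2$. If $y(\delta(U))\ge2$ for all nonempty $U\subseteq S$ and all nonempty $U\subseteq R$, then $y\in\mathrm{SEP}$.*

*Proof.* Let $U$ be a nonempty proper set of nodes. If $U\cap S$ or $R\setminus U$ is empty, the hypothesis applies to $U$ or to its complement. Otherwise (2) gives $y(\delta(U))\ge y(\delta(U\cap S))+y(\delta(R\setminus U))-2\ge2$. □

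### 2.2. Pairs of Neighbors

A tour through the shrunken node $s$ selects two of its neighbors. Let $Z$ be the set of vectors $z\ge0$ on $E(N)$ with $z(\delta(t))=r_t$ for all $t\in N$. Each $z\in Z$ has total one, so it is a probability distribution on pairs of neighbors. For $W\subseteq N$ define

$$M(W)=\min\{r(W),\,r(N\setminus W)\},$$

$$m(W)=\max\Big\{0,\ \max_{t\in W}\big(2r_t-r(W)\big),\ \max_{t\in N\setminus W}\big(2r_t-r(N\setminus W)\big)\Big\},$$

omitting any maximum over the empty set.

**Lemma 2.** *The set $Z$ is nonempty. The minimum and maximum of $z(W:N\setminus W)$ over $Z$ are $m(W)$ and $M(W)$.*

*Proof.* We use a fractional form of the degree condition of Hakimi (1962): if $d\ge0$ has no entry greater than half its total, then $d$ is the degree vector of a nonnegative weighting of pairs. To see this, divide a circle into arcs of lengths $d_t$. Give the pair $tt'$ the measure of the set of points in arc $t$ whose antipodes lie in arc $t'$. Taking $d=r$ shows that $Z\ne\varnothing$.

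Let $z\in Z$ and $c=z(W:N\setminus W)$. Then $r(W)=c+2z(E(W))$, and $r_t\le c+z(E(W))$ for $t\in W$. The same holds for $N\setminus W$. Hence $m(W)\le c\le M(W)$.

Conversely, fix $c$ in this interval and put $h=(r(W)-c)/2\ge0$. We have $\sum_{t\in W}\min\{r_t,h\}\ge2h$. This is clear unless exactly one $r_t$ exceeds $h$, and in that case it is equivalent to $c\ge2r_t-r(W)$. So we can choose $0\le d_t\le\min\{r_t,h\}$ with $d(W)=2h$, and realize $d$ by pairs inside $W$. Do the same in $N\setminus W$. The remainder $r'=r-d$ has total $c$ on each side. For $t\in W$ and $t'\in N\setminus W$, set $z_{tt'}=r'_tr'_{t'}/c$, or zero if $c=0$. □

If $t\in N\setminus W$, then $m(W)\ge2r_t-2+r(W)$. By the symmetry between $W$ and $N\setminus W$,

$$M(W)-m(W)\le2(1-r_t)\qquad\text{for all }W\subseteq N,\ t\in N. \tag{5}$$

If $N=\{t,t',t''\}$, then $Z$ is the single point given by $z_{tt'}=1-r_{t''}$ and its analogues, so $M=m$.

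Any $z\in Z$ yields completions. Choose a set $R\supseteq N$ disjoint from $S$. For each pair $tt'$ in $N$, choose a Hamiltonian path of $R$ with ends $t$ and $t'$. Define $y$ on $E(R)$ as the $z$-weighted average of these paths. Then $y/S$ is a convex combination of tours, and $y\in\mathrm{SEP}$ by Lemma 1. We call $y$ a *path completion*.

## 3. Safe Shrinking

A configuration $(K,\mathcal T)$ is *local* if $K\subseteq S$ and all its dominoes lie inside $S$. For such a configuration put

$$g(K,\mathcal T)=x\big(F(K,\mathcal T)\cap E(S)\big)+\sum_{T\in\mathcal T}w(T).$$

For $W\subseteq N$ and $i\in\{0,1\}$ let

$$\varphi_i(W)=\min\big\{g(K,\mathcal T)+x(K:N\setminus W)+x(S\setminus K:W)\big\}, \tag{6}$$

where the minimum is over local configurations of parity $i$. Replacing $K$ by $S\setminus K$ shows that $\varphi_i(W)=\varphi_i(N\setminus W)$. The *loss* of $S$ is

$$\ell(S)=\max_{W\subseteq N}\ \max\big\{M(W)-\varphi_0(W),\ \ 1-m(W)-\varphi_1(W)\big\}. \tag{7}$$

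It depends only on the edges that meet $S$. Taking $W=\varnothing$ shows that $\ell(S)\ge0$. We call $S$ *lossless* if $\ell(S)=0$.

**Theorem 3.** *Let $S$ be a tight set of $x\in\mathrm{SEP}$.*

*(a) Every completion $y$, including $x$ itself, satisfies*
$$\lambda(y)-\ell(S)\le\lambda(y/S)\le\lambda(y).$$

*(b) There is a completion $y$ on $|S|+|N|+6$ nodes such that $\lambda(y)=\ell(S)$ and $y/S$ is a convex combination of tours.*

**Corollary 4.** *For a tight set $S$ of $x\in\mathrm{SEP}$, the following are equivalent.*

1. *$S$ is lossless.*
2. *$\lambda(y/S)=\lambda(y)$ for every completion $y$.*
3. *No completion that violates a DP inequality shrinks to a convex combination of tours.*

*In particular, these hold if $S$ is shrinkable in the sense of Padberg and Rinaldi in every completion.*

Indeed, part (a) gives $1\Rightarrow2$, the validity of the DP inequalities gives $2\Rightarrow3$, and part (b) gives $3\Rightarrow1$. We now prove Theorem 3.

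### 3.1. Domino Transformations

We need two known operations.

*Rotation* (Boyd et al. 2007) replaces $\{A,B\}$ by $\{A,C\}$ and $H$ by $H\Delta A$. The weight is unchanged. So is $F$, because $\delta(A)=E(A:B)\,\Delta\,E(A:C)$.

*Reduction* (Cook et al. 2007) keeps $H$ and replaces $\{A,B\}$ by $\{A',B'\}$. Here $A'\subseteq A$ and $B'\subseteq B$ are nonempty, and $x(\delta(A'\cup B'))\le x(\delta(A\cup B))$. The weight drops by at least $x(A:B)-x(A':B')$, while $x(F)$ grows by at most this amount.

**Lemma 5.** *Let $S$ be tight in $y\in\mathrm{SEP}$. Every configuration can be replaced by one of the same parity and no greater value in which each domino lies inside $S$ or inside $R$.*

*Proof.* Treat the dominoes one at a time. If one of the three parts contains $S$ or contains $R$, rotate so that this part is $C$.

Otherwise at least two parts meet $S$. We can then rotate so that $A$ and $B$ meet $S$ and $C$ meets $R$. If some part misses $S$, take it as $C$. If none does, take as $C$ any part that meets $R$.

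Put $U=A\cup B$. Since $U\cup S$ is a proper subset of the nodes, $y(\delta(U\cup S))\ge2=y(\delta(S))$. By (2), $y(\delta(U\cap S))\le y(\delta(U))$. So the domino can be reduced to $\{A\cap S,B\cap S\}$. □

### 3.2. Proof of the Bound

The second inequality in (a) is (4). For the first, assume $\lambda(y)>0$ and take an odd configuration $(H,\mathcal T)$ of value $1-\lambda(y)$. By Lemma 5, we may assume that $\mathcal T$ consists of a list $\mathcal T_S$ inside $S$ and a list $\mathcal T_R$ inside $R$. Put $K=H\cap S$ and $W=H\cap N$. The value splits as

$$\big[g(K,\mathcal T_S)+x(K:N\setminus W)+x(S\setminus K:W)\big]+\gamma, \tag{8}$$

where

$$\gamma=y\big(F(H\cap R,\mathcal T_R)\cap E(R)\big)+\sum_{T\in\mathcal T_R}w(T)\ \ge\ 0 .$$

If $i$ is the parity of $|\mathcal T_S|$, then $\varphi_i(W)+\gamma\le1-\lambda(y)$. The quantity $\gamma$ is the same in $y/S$ as in $y$.

*Case 1: $i=0$.* In $y/S$, use the odd list $\mathcal T_R$ with handle $H\cap R$ or $(H\cap R)\cup s$. The two values are $\gamma+r(W)$ and $\gamma+r(N\setminus W)$. By (7), the smaller one is

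$$\gamma+M(W)\le\gamma+\varphi_0(W)+\ell(S)\le1-\lambda(y)+\ell(S).$$

*Case 2: $i=1$ and $m(W)=0$.* Here (7) gives $\lambda(y)\le1-\varphi_1(W)\le\ell(S)$.

*Case 3: $i=1$ and $m(W)>0$.* After complementing $H$ if necessary, $m(W)=2r_t-r(W)$ for some $t\in W$. In $y/S$, use the handle $H\cap R$, the even list $\mathcal T_R$, and the additional domino $\{\{s\},\{t\}\}$. This domino has weight $1-r_t$, and it removes the edge $st$ from $F$. The configuration is odd, and its value is

$$\gamma+(r(W)-r_t)+(1-r_t)=\gamma+1-m(W)\le\gamma+\varphi_1(W)+\ell(S)\le1-\lambda(y)+\ell(S).$$

In each case $\lambda(y/S)\ge\lambda(y)-\ell(S)$. This proves (a).

### 3.3. Proof That the Bound Is Attained

Choose $W$ and $i$ so that the term of (7) containing $\varphi_i(W)$ equals $\ell(S)$. Let $(K,\mathcal T)$ attain $\varphi_i(W)$. By Lemma 2, choose $z\in Z$ with

$$z(W:N\setminus W)=\begin{cases}M(W)&\text{if } i=0,\\ m(W)&\text{if } i=1.\end{cases}$$

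Introduce six new nodes and put

$$P=W\cup\{p_1,p_2,p_3\},\qquad Q=(N\setminus W)\cup\{q_1,q_2,q_3\},\qquad R=P\cup Q .$$

For a pair $tt'$ in $N$, let $h\in\{i+1,i+2\}$ be odd if $W$ separates $t$ from $t'$, and even otherwise. Form a path that starts at $t$, crosses between $P$ and $Q$ along $p_1q_1,\dots,p_hq_h$ in this order, and ends at $t'$. Each of the remaining connections is a single edge within $P$ or within $Q$; the parity of $h$ makes this possible. For example, if $t,t'\in P$, the path is $t,p_1,q_1,q_2,p_2,t'$.

This path has an edge inside $P$ and an edge inside $Q$. Insert the unused nodes of each side into such an edge. The result is a Hamiltonian path of $R$. Let $y$ be the path completion defined by $z$ and these paths.

The edges $p_jq_j$ with $j\le i+1$ have value one in $y$. The only other edge of $E(P:Q)$ that can be positive is $p_{i+2}q_{i+2}$. If $i=0$, it is used by the pairs that $W$ does not separate, so its value is $1-M(W)$. If $i=1$, it is used by the separated pairs, so its value is $m(W)$.

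Take the handle $K\cup P$, the list $\mathcal T$, and the dominoes $\{\{p_j\},\{q_j\}\}$ for $j\le i+1$. The added dominoes have weight zero, and the total number of dominoes is odd. By (8), the value is $\varphi_0(W)+1-M(W)$ if $i=0$, and $\varphi_1(W)+m(W)$ if $i=1$. In either case it equals $1-\ell(S)$, so $\lambda(y)\ge\ell(S)$.

Since $y/S$ is a convex combination of tours, part (a) gives $\lambda(y)\le\ell(S)$. This completes the proof of Theorem 3. □

## 4. Explicit Shrinking Rules

### 4.1. Sets of Two or Three Nodes

For small sets the minimization in (6) can be carried out by hand.

**Theorem 6.** *If $S$ is a tight set of $x\in\mathrm{SEP}$ with $|S|\le3$, then*

$$\ell(S)=\max_{v\in S,\ W\subseteq N}\big(x(v:W)-x(S\setminus v:W)-m(W)\big). \tag{9}$$

*In particular, a tight pair $\{u,v\}$ is lossless if and only if $|x(u:W)-x(v:W)|\le m(W)$ for all $W\subseteq N$.*

*Proof.* Put $d_v=x(v:N)$. The domino $\{\{v\},S\setminus v\}$ has weight $1-d_v$. Using it with $K=\{v\}$ in (6) gives

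$$\varphi_1(W)\le1-x(v:W)+x(S\setminus v:W). \tag{10}$$

So $\ell(S)$ is at least the right side of (9). That side is nonnegative, as $W=\varnothing$ shows.

For the reverse inequality, note that $x/R$ is an average of tours. If $|S|=2$, it is a triangle. If $|S|=3$, the edge of $E(S)$ opposite $v$ has value $d_v$, and we traverse $S$ with $v$ in the middle with probability $1-d_v$. In both cases $v$ is an end of the path through $S$ with probability $d_v$.

Let $(K,\mathcal T)$ attain $\varphi_i(W)$. Complementing $K$ and $W$ if necessary, assume $|K|\le1$. By (3), at each of these tours $g(K,\mathcal T)$ is a nonnegative integer congruent to $i$ plus the number of path ends in $K$. We average over the tours.

- If $K=\varnothing$ and $i=0$, then $\varphi_0(W)\ge r(W)\ge M(W)$.
- If $K=\varnothing$ and $i=1$, then $\varphi_1(W)\ge g\ge1$.
- If $K=\{v\}$ and $i=0$, then $g\ge d_v$, so $\varphi_0(W)\ge d_v+x(S\setminus v:W)\ge r(W)\ge M(W)$.
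- If $K=\{v\}$ and $i=1$, then $g\ge1-d_v$, so (10) holds with equality.

In the first three cases the corresponding term of (7) is nonpositive. In the last case it is a term of (9). □

**Corollary 7.** *Let $S$ be a tight set of $x\in\mathrm{SEP}$ with $|S|\le3$. Then $\ell(S)\le2(1-r_t)$ for every $t\in N$. Moreover, $S$ is lossless in each of the following cases:*

1. *$r_t=1$ for some $t$;*
2. *$|N|=3$;*
3. *$x_{vt}\le r_t/2$ for all $v\in S$ and $t\in N$.*

*Proof.* We have $x(v:W)-x(S\setminus v:W)=2x(v:W)-r(W)$. In case 3 this is nonpositive. In general it is at most $M(W)$, because $x(v:W)\le\min\{r(W),1\}$. Thus $\ell(S)\le\max_W(M(W)-m(W))$. Now apply (5) and the remark following it. □

Case 1 with $|S|=2$ is the theorem of Cook et al. (2007). For a pair that (1) does not cover, let $x_{uv}=1$, and give $u$ and $v$ the values $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$ on three neighbors.

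For pairs, our condition is also exact for the TSP polytope. The dependence on all subsets of $N$ cannot be replaced by a polynomial-time test unless P = NP.

**Proposition 8.** *A tight pair is lossless if and only if it is shrinkable in the sense of Padberg and Rinaldi in every completion. Deciding whether a given tight pair of a rational point of SEP is lossless is coNP-complete.*

*Proof.* One direction of the equivalence is in Corollary 4. For the other, let $S=\{u,v\}$ be lossless, and let $y$ be a completion such that $y/S$ is an average of tours. Let $z\in Z$ be the distribution of the two neighbors of $s$ in these tours.

To expand the tours into tours with average $y$, we must divide each $z_{tt'}$ between $t$ and $t'$, according to which one is joined to $u$. Each $t$ must receive $x_{ut}$ in total. By the supply-demand theorem (compare Hakimi 1965), this is possible if $z(E(W))\le x(u:W)$ for all $W\subseteq N$. Lemma 2 and Theorem 6 give

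$$2z(E(W))\le r(W)-m(W)\le r(W)-x(v:W)+x(u:W)=2x(u:W).$$

By Theorem 6, a set $W$ certifies that a pair is not lossless, so the problem is in coNP. For hardness we reduce from PARTITION (Karp 1972). Let $c_1,\dots,c_k$ be positive integers with sum $2b$; we may assume that each is at most $b$. Put $N=\{t,t',1,\dots,k\}$, $x_{uv}=1$, and

$$x_{uj}=x_{vj}=\frac{c_j}{4b},\qquad x_{ut}=x_{vt'}=\frac{b+1}{4b},\qquad x_{ut'}=x_{vt}=\frac{b-1}{4b}.$$

The circle construction in Lemma 2 and a path completion with $R=N$ extend these values to a point of SEP in polynomial time.

If $W$ does not separate $t$ from $t'$, then $x(u:W)=x(v:W)$. If it does, put $J=W\setminus\{t,t'\}$. Then

$$|x(u:W)-x(v:W)|=\frac1{2b},\qquad m(W)=\frac{|c(J)-b|}{2b}.$$

So the pair fails to be lossless exactly when $c(J)=b$ for some $J$. □

### 4.2. Splitting at Large Sets

In two situations the loss of an arbitrarily large tight set is the DP violation of a single auxiliary point $x^S$.

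- If $r_t=1$ for some $t$, let $x^S=x/(R\setminus t)$.
- Otherwise, if $|N|=3$, let $x^S$ be the path completion with $R=N$. Here $N$ becomes a triangle in which the edge opposite $t$ has value $r_t$.

The first is the setting of Padberg and Rinaldi (1990). The second is related to the decomposition of tours along three-edge cuts by Cornuéjols et al. (1985).

**Theorem 9.** *Let $S$ be a tight set of $x\in\mathrm{SEP}$ such that $r_t=1$ for some $t$ or $|N|=3$. Then $\ell(S)=\lambda(x^S)$, and*

$$\max\{\lambda(x/S),\lambda(x^S)\}\le\lambda(x)\le\lambda(x/S)+\lambda(x^S).$$

*Proof.* By Theorem 3(a), it suffices to show that $\ell(S)=\lambda(x^S)\le\lambda(x)$.

Suppose first that $r_t=1$. Every completion $y$ shrinks to $x^S$, so $\lambda(x^S)\le\lambda(y)$. This gives $\lambda(x^S)\le\lambda(x)$, and by Theorem 3(b) it gives $\lambda(x^S)\le\ell(S)$.

To bound $\ell(S)$ from above, take $W\subseteq N$; by symmetry assume $t\notin W$. By (5), $m(W)=M(W)=c$, where $c=r(W)$. Let $(K,\mathcal T)$ attain $\varphi_i(W)$, and put $\kappa=x(K:N\setminus t)$. Since $\kappa-c=x(K:N\setminus(W\cup t))-x(S\setminus K:W)$, we have

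$$\varphi_i(W)\ge g(K,\mathcal T)+x(K:t)+|\kappa-c|.$$

In $x^S$, the configuration $(K,\mathcal T)$ has value $g(K,\mathcal T)+x(K:t)+\kappa$. If $i=1$, it is odd and has value at most $\varphi_1(W)+c$. If $i=0$, add the domino $\{S,\{\rho\}\}$, where $\rho$ is the shrunken node of $x^S$. This domino has weight zero and changes the term $\kappa$ to $1-\kappa$. We obtain an odd configuration of value at most $\varphi_0(W)+1-c$. Thus every term of (7) is at most $\lambda(x^S)$.

Now suppose $|N|=3$. We show that $\lambda(y)\ge\ell(S)$ for every completion $y$. Given $W$ and $i$, replace $W$ by $N\setminus W$ if necessary so that $|W|+i$ is odd. Let $(K,\mathcal T)$ attain $\varphi_i(W)$. Use the handle $K\cup W$, and for each $t\in W$ add the domino $\{\{t\},R\setminus t\}$, which has weight $1-r_t$. The resulting configuration is odd and has $F\cap E(R)=\varnothing$. Its value is

$$\varphi_i(W)+|W|-r(W).$$

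For $|W|\in\{1,3\}$ we have $|W|-r(W)=1-M(W)$. For $|W|\in\{0,2\}$ we have $|W|-r(W)=m(W)$. Hence $\lambda(y)\ge\ell(S)$, in particular for $y=x$ and $y=x^S$. Finally, $x^S/S$ is a convex combination of tours, so Theorem 3(a) gives $\lambda(x^S)\le\ell(S)$. □

Thus, under these hypotheses, $x$ satisfies all DP inequalities if and only if both pieces do. Whenever repeated splitting leaves only pieces with planar support, Letchford's algorithm on the pieces decides exactly whether $x$ violates a DP inequality.

### 4.3. Repeated Shrinking

When there is a violated inequality to find, the order of the shrinking steps does not matter.

**Theorem 10.** *Let $x\in\mathrm{SEP}$ have $\lambda(x)>0$. Shrink lossless tight sets until none remains. The resulting weighted graph is the same, up to isomorphism, for all choices.*

We first show that certain shrinking steps cannot increase the loss of another set.

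**Claim.** *Let $S,S'$ be tight. Suppose that $S'\subsetneq S$, or that $S\cap S'=\varnothing$ and $S\cup S'\ne V$. Then the image of $S$ in $x/S'$ is tight and has loss at most $\ell(S)$.*

*Proof.* Tightness is immediate. A local configuration and a set of neighbors in $x/S'$ expand to ones in $x$ with the same parity and the same objective in (6). The expansion preserves $M$. It does not increase $m$, since at most one value $r_t$ is divided among several nodes. So each term of (7) for $x/S'$ is at most a term for $x$. □

*Proof of Theorem 10.* By induction on $|V|$, it suffices to show that for distinct lossless sets $S_1,S_2$, lossless steps lead from $x/S_1$ and $x/S_2$ to isomorphic points.

First, $S_1\cup S_2\ne V$. Otherwise take a violated odd configuration for $x/S_1$. Rotate its dominoes and complement its handle as needed so that they all avoid the shrunken node. It is then local for $S_2$, and it gives $\varphi_1(\varnothing)<1$. This contradicts $\ell(S_2)=0$.

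If the two sets are disjoint or nested, the claim gives a common descendant. Otherwise the sets

$$I=S_1\cap S_2,\quad D_1=S_1\setminus S_2,\quad D_2=S_2\setminus S_1,\quad O=V\setminus(S_1\cup S_2)$$

are nonempty. Apply (2) to $S_1,S_2$ and to $S_1,V\setminus S_2$. It follows that each of the four sets has cut value two and that $x(D_1:D_2)=x(I:O)=0$. Consequently $x(S_1:D_2)=x(I:D_2)=1$.

Put $x'=x/D_1/O$. By the claim, $S_2$ is lossless in $x'$. Since $x'/S_2$ is a triangle, $\lambda(x')=0$, and then (4) gives $\lambda(x/S_1/O)=0$. By Theorem 9, $D_2$ is a singleton or is lossless in $x/S_1$. We can therefore reach $x/S_1/D_2$, and symmetrically $x/S_2/D_1$. Each of these consists of $O$ and two further nodes joined by an edge of value one, and these two nodes inherit the edges from $D_1$ and $D_2$ to $O$. □

## 5. Extension to $\{0,\frac12\}$-Cuts

Consider the $\{0,\frac12\}$-cuts (Caprara and Fischetti 1996) of the system formed by the degree equations, nonnegativity, and the constraints $x(E(U))\le|U|-1$. In slack form they are described by configurations in which the dominoes are replaced by nonempty proper subsets $U$ of $V$. A set $U$ contributes $E(U)$ to the symmetric difference defining $F$. It contributes $|U|-1$ to the parity, and its weight is

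$$|U|-1-x(E(U))=\tfrac12x(\delta(U))-1 .$$

The cuts state that odd configurations have value at least one. At a tour, the value is again a nonnegative integer with the parity of the configuration.

**Proposition 11.** *Theorems 3 and 6 and Corollaries 4 and 7 hold for these cuts, with $\lambda$ and $\varphi_i$ defined by the new configurations.*

*Proof.* For (4), expand each set containing $s$ and add a copy of $S$ to the list for it. This preserves value and parity when $S$ is tight.

For Lemma 5, let $U$ meet both $S$ and $R$. Exchanging the roles of $S$ and $R$ if necessary, assume $R\not\subseteq U$. Replace $U$ by the three sets $U\cap S$, $R\setminus U$, and $R$, and replace $H$ by $H\Delta(U\cap R)$. The parity is unchanged, and $F$ changes exactly on $E(S\setminus U:U\cap R)$. By (2), the total weight falls by $x(S\setminus U:U\cap R)$. So the value does not increase.

The remaining arguments use only two special kinds of domino. Replace $\{\{a\},\{b\}\}$ by the set $\{a,b\}$, and replace $\{\{v\},S\setminus v\}$ by the two sets $S$ and $S\setminus v$. These replacements preserve the weight, the parity, and $F$. □

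## 6. Shrinking a Pair That Is Not Tight

By Corollary 7, the second condition in (1) is stable: if $x_{uv}=1$ and $x_{ut}+x_{vt}\ge1-\varepsilon$, at most $2\varepsilon$ is lost. The first condition behaves differently, and this is the reason for restricting attention to tight sets.

**Theorem 12.** *For every $k\ge2$ there is a point $x\in\mathrm{SEP}$ on $8k-2$ nodes, including nodes $u,v,t$, such that*

$$x_{uv}=1-\frac1{2k},\qquad x_{ut}+x_{vt}=1,\qquad \lambda(x)=1,\qquad \lambda(x/\{u,v\})=0 .$$

*Proof.* Let $n=4k+1$ and $\varepsilon=1/(2k)$. Start with the nodes $1,\dots,n$, and put $u=1$, $t=2$, $v=n$. Define

$$f_j=\{j,j+1\}\quad(1\le j\le n-1),\qquad e_j=\{j-1,j+1\}\quad(2\le j\le n-1).$$

The edges $f_j$ together with $uv$ form a tour. The edges $e_j$ together with $f_1$ and $f_{n-1}$ form another. Let $\bar x$ be their convex combination with coefficients $1-\varepsilon$ and $\varepsilon$.

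*Walks from $u$ to $v$.* For $2\le i\le n-2$, let $P_i$ be the sequence $1,\dots,n$ with $i$ and $i+1$ interchanged. Also let

$$P_1=(1,2,1,3,4,\dots,n),\qquad P_{n-1}=(1,2,\dots,n-2,n,n-1,n).$$

The walk $P_i$ uses those of $e_i,e_{i+1}$ that exist, and it omits those of $f_{i-1},f_{i+1}$ that exist. The walks $P_1$ and $P_{n-1}$ use $f_1$ and $f_{n-1}$ twice, respectively. Since $\varepsilon=2/(n-1)$, the average of the $n-1$ walks agrees with $\bar x$ on every edge except $uv$. Call $e_j$ *marked* if $j$ is even. Each walk uses exactly one marked edge.

*Doubling nodes.* Replace each $j\in\{3,\dots,n-2\}$ by two nodes $j^0$ and $j^1$, and let $H$ be the set of all nodes $j^1$. Each walk visits each doubled node once. Lift the walk so that it traverses $j^0j^1$ during that visit, and so that any other edge crosses $\delta(H)$ exactly when it comes from a marked edge.

This rule determines the copy at which each doubled node is entered. It is consistent provided that each segment between consecutive visits to undoubled nodes calls for an even number of crossings. The segments are as follows.

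- The single edges $f_1$ and $f_{n-1}$ call for no crossings.
- The segments $(1,3,2)$ of $P_2$ and $(n-1,n-2,n)$ of $P_{n-2}$ each contain one doubled node and one marked edge.
- The long segments of $P_2$ and $P_{n-2}$ each contain $n-5$ doubled nodes and no marked edge.
- The long segment of every other walk contains $n-4$ doubled nodes and one marked edge.

As $n$ is odd, all these totals are even.

Let $x$ be the average of the lifted walks, with $x_{uv}=1-\varepsilon$ added. It satisfies the degree equations, and each edge $j^0j^1$ has value one. Shrinking these edges gives $\bar x\in\mathrm{SEP}$. Applying Lemma 1 to one edge at a time shows that $x\in\mathrm{SEP}$. It has $2n-4=8k-2$ nodes, and $x_{ut}=1$, $x_{vt}=0$.

*Before shrinking.* Use the handle $H$ and the $n-4$ dominoes $\{\{j^0\},\{j^1\}\}$, which have weight zero. For each of the $2k$ even indices $j$, add the domino $\{A_j,B_j\}$, where $A_j$ consists of the nodes arising from $1,\dots,j-1$ and $B_j$ of those arising from $j+1,\dots,n$.

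The positive edges of $E(A_j:B_j)$ are $uv$ and the lifts of $e_j$, with total value one. Also $x(\delta(A_j\cup B_j))=2$. So these dominoes have weight zero as well. Among the sets $E(A:B)$ of all the dominoes, each positive edge of $\delta(H)$ occurs once, the edge $uv$ occurs $2k$ times, and no other positive edge occurs. Hence $x(F)=0$. The number of dominoes, $n-4+2k$, is odd, so $\lambda(x)=1$.

*After shrinking.* Identifying $u$ with $v$ turns each lifted walk into a closed walk through all the nodes. The average of these walks is $x/\{u,v\}$. By (3), $\lambda(x/\{u,v\})=0$. □
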